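# Sharp limits on equilibrium existence in distributionally robust chance-constrained games with nonnegative support

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies concave games in which each player faces a distributionally robust joint chance constraint with independent nonnegative rows and positive right-hand sides. Peng, Lisser, Singh, Gupta and Balachandar proved, under monotonicity, logarithmic convexity and sign assumptions, that a Nash equilibrium exists when each row has a known mean together with either a covariance bound or a nonnegative support. We show that their theorem fails at every confidence level when both are imposed, and we determine the exact size of the failure. Let equilibrium strategies, but not deviations, use right-hand sides $\lambda b$ and confidence level $\alpha^\kappa$, where $\lambda,\kappa\ge1$. Under their assumptions, an equilibrium exists in games of every size if and only if $\lambda^\kappa\ge e^{1/e}$. For general concave games the condition is $\kappa(\lambda-1)\ge1$. Sufficiency holds for all uncertainty sets of nonnegative rows defined by convex moment inequalities. Below either threshold, it is NP-hard to distinguish games with an exact equilibrium from games without a relaxed one. If the covariance matrices are prescribed exactly and may be singular, no pair $(\lambda,\kappa)$ suffices.

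**Keywords** Chance-constrained game · Nash equilibrium · Distributionally robust optimization · Nonnegative support · Hardness of approximation

## 1 Introduction

The equilibrium theorems of von Neumann [11] and Nash [9], and their extension by Debreu [2], rest on the convexity of the strategy sets. When the data of a game are random, chance constraints can be used to define the payoffs [19] or the strategy sets [15]. In the second case convexity may be lost. Existence has been recovered for joint chance constraints with independent normal rows [15], mixture distributions [16] and dependent elliptical rows [12]. Wen et al. [21] gave a mixed-integer reformulation for games with a shared constraint over a Wasserstein ball.

Peng et al. [14] considered independent rows whose distributions are only partly known. Using a logarithmic transformation, they proved existence at every confidence level for four moment based uncertainty sets. Three of these use covariance information and leave the support unrestricted. The fourth uses a nonnegative support and no covariance information. The two kinds of information are also kept apart in the recent work of Valli et al. [20], which builds on the reformulations of Liu et al. [8]. Yet they naturally occur together. In the electricity market of [14], the random coefficients are transmission losses, which have a given covariance matrix and cannot be negative.

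In this paper, we ask how much of the existence theorem survives when both kinds of information are used. We relax the constraint on the equilibrium strategies, multiplying the right-hand sides by $\lambda\ge1$ and raising the confidence level to the power $\kappa\ge1$. Deviations must satisfy the original constraint. Table 1 lists the pairs $(\lambda,\kappa)$ that guarantee an equilibrium, whatever the number of rows and variables. The conditions in its last three lines are necessary and sufficient at every confidence level. When they fail, we also prove NP-hardness, already for two players.

**Table 1** Guaranteed existence for independent rows with known means and positive right-hand sides

| Further information on each row | Games | Pairs $(\lambda,\kappa)$ | Source |
|---|---|---|---|
| Covariance, bounded or exact | as in [14] | all | [14] |
| Nonnegative support | as in [14] | all | [14] |
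| Covariance bound and nonnegative support | as in [14] | $\kappa\ln\lambda\ge1/e$ | Theorems 1, 2 |
| Covariance bound and nonnegative support | concave | $\kappa(\lambda-1)\ge1$ | Theorems 1, 2 |
| Exact, possibly singular, covariance and nonnegative support | as in [14] | none | Theorem 3 |

With a covariance bound and the original confidence level, the necessary enlargement is thus $e^{1/e}\approx1.445$ under the assumptions of [14], and $2$ for general concave games. Lowering the confidence level alone gives no guarantee. Moreover, bounded and exact covariance, which give identical feasible sets in [14], behave very differently once the support is nonnegative.

The closest earlier results concern a single decision maker. For related uncertainty sets, Hanasusanto et al. [7] identified when joint chance constraints are conic representable and when they are intractable, and Xie and Ahmed [22] gave sufficient conditions for convexity. Xie and Ahmed [23] also obtained bicriteria approximations for chance-constrained covering problems. To our knowledge, neither the failure of existence nor the thresholds in Table 1 have been shown before.

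Several of our tools come from elsewhere. The relaxation is in the spirit of resource augmentation [18] and near-feasible stable matchings [13]. Replacing a distribution by conditional means is standard for convex moment problems [6], and bounding a probability through a convex generating function is the method of [10]. Our Lemma 4 is a variant of known hardness results for independent sets in hypergraphs [3, 5]. We prove the form that we need.

Section 2 describes the model. Section 3 proves the existence result, and Section 4 proves the matching lower bounds. Section 5 applies the existence result to an electricity market, and Section 6 concludes.

## 2 The model

We write $[K]=\{1,\dots,K\}$, $e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. A distributionally robust chance-constrained game (DRCCG) has a finite set $I$ of players. Each player $i$ has

- a convex compact set $X^i\subset\mathbb R^{m_i}_{++}$ and a payoff function $u_i$ on $X=\prod_jX^j$;
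- independent random row vectors $A^i_k$, $k\in[K_i]$, where the law of $A^i_k$ belongs to a nonempty set $\mathcal D^i_k$ of distributions on $\mathbb R^{m_i}_+$ with finite mean;
- right-hand sides $b^i_k>0$ and a confidence level $\alpha_i\in(0,1)$.

By independence, the worst-case probability that all constraints hold is the product of the worst-case probabilities for the rows. For $\lambda,\kappa\ge1$, let

$$
S^i(\lambda,\kappa)=\Big\{x^i\in X^i\ \Big|\ \prod_{k=1}^{K_i}\ \inf_{F\in\mathcal D^i_k}\mathbb P_F\{A^i_kx^i\le\lambda b^i_k\}\ge\alpha_i^\kappa\Big\}.
$$

The feasible strategy set of player $i$ is $S^i=S^i(1,1)$. As in [14], it is assumed to be nonempty.

**Definition 1** A profile $x^*$ is a *$(\lambda,\kappa)$-equilibrium* if, for each $i\in I$,

$$
x^{i*}\in S^i(\lambda,\kappa)\qquad\text{and}\qquad u_i(x^*)\ge u_i(x^i,x^{-i*})\quad\forall\,x^i\in S^i .
$$

A $(1,1)$-equilibrium is a Nash equilibrium. Since $1-\alpha_i^\kappa\le\kappa(1-\alpha_i)$, the relaxation multiplies the permitted risk by at most $\kappa$.

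Our two main uncertainty sets are

$$
\mathcal D^{\le}(\mu,\Sigma)=\{F\mid \mathbb P_F\{A\ge0\}=1,\ \mathbb E_F[A^\top]=\mu,\ \mathrm{Cov}_F(A)\preceq\Sigma\},
$$

$$
\mathcal D^{=}(\mu,\Sigma)=\{F\mid \mathbb P_F\{A\ge0\}=1,\ \mathbb E_F[A^\top]=\mu,\ \mathrm{Cov}_F(A)=\Sigma\}.
$$

They are the intersections of the set (21) of [14] with the sets (12) and (7) of [14], respectively. The existence theorem of [14] uses the following conditions.

**Assumption 1** Each $u_i$ is continuous, and is concave in $x^i$ for fixed $x^{-i}$.

**Assumption 2** The vector $\mu$ and the matrix $\Sigma$ of each row have nonnegative entries.

**Assumption 3** Each $u_i$ is componentwise non-increasing in $x^i$, and the image $\ln X^i$ of $X^i$ under the componentwise logarithm is convex.

In [14], Assumption 1 is derived from conditions on a random payoff. Our counterexamples have deterministic payoffs and satisfy those conditions as well.

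## 3 Existence of relaxed Nash equilibrium

### 3.1 Uncertainty sets closed under averaging

**Definition 2** A set $\mathcal D$ is *closed under averaging* if, for every random vector $A$ with law in $\mathcal D$ and every event $E$ on the same probability space, the law of $\mathbb E[A\mid 1_E]$ is in $\mathcal D$.

Conditional expectation preserves the mean and any closed convex support. It does not increase the covariance matrix or the expectation of a convex function. Hence any combination of restrictions on the mean, a closed convex support, a covariance bound and convex moment inequalities defines a set closed under averaging. This includes $\mathcal D^{\le}(\mu,\Sigma)$.

Fix one row, with right-hand side $b>0$ and a set $\mathcal D$ on $\mathbb R^m_+$ that is closed under averaging. For $x\in\mathbb R^m_{++}$, define

$$
p(x)=\sup_{F\in\mathcal D}\mathbb P_F\{Ax>b\},\qquad R(x)=-\ln(1-p(x))\in[0,\infty].
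$$

Let $\mathcal T$ be the set of pairs $(a,\varepsilon)=(\mathbb E[A\mid E],\mathbb P(E))$, where the law of $A$ is in $\mathcal D$ and $0<\mathbb P(E)<1$. We may always adjoin an independent uniform random variable, so we take all probability spaces to be atomless.

**Lemma 1** *If $(a,\varepsilon)\in\mathcal T$ and $ax=tb$ with $t>1$, then $R(x)\ge-t\ln(1-\varepsilon)$.*

*Proof* Let $A$ and $E$ give the pair $(a,\varepsilon)$, and let $\varepsilon<\varepsilon'<\min\{1,t\varepsilon\}$. Choose an event $E'\supset E$ of probability $\varepsilon'$. Since $Ax\ge0$,

$$
\mathbb E[Ax\mid E']\ge\frac{\varepsilon\,tb}{\varepsilon'}>b .
$$

The law of $\mathbb E[A\mid1_{E'}]$ is in $\mathcal D$, so $p(x)\ge\varepsilon'$. Letting $\varepsilon'$ increase and using Bernoulli's inequality, we get $1-p(x)\le\max\{0,1-t\varepsilon\}\le(1-\varepsilon)^t$. □

### 3.2 Convex approximation of the strategy sets

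Let $(f,c)$ be one of the two pairs

$$
f(t)=t-1,\ \ c=1,\qquad\text{or}\qquad f(t)=\ln t,\ \ c=1/e. \tag{1}
$$

In both cases $c=\sup_{t>1}f(t)/t$. Define

$$
G(x)=\frac1c\,\sup_{(a,\varepsilon)\in\mathcal T}\ \ln\Big(\frac1{1-\varepsilon}\Big)\,f\Big(\max\Big\{1,\frac{ax}b\Big\}\Big)\in[0,\infty]. \tag{2}
$$

**Lemma 2** *The function $G$ is lower semicontinuous. It is convex in $x$ for the first pair in (1), and convex in $y=\ln x$ for the second. For every $\lambda>1$,*

$$
\frac{f(\lambda)}c\,R(x/\lambda)\le G(x)\le R(x). \tag{3}
$$

*Proof* The function $\max\{0,ax/b-1\}$ is continuous and convex in $x$. Since $a\ge0$, the function $\ln\max\{1,ae^y/b\}$ is continuous and convex in $y$. Taking suprema gives the first two claims.

Consider a term of (2), and put $t=ax/b$. If $t\le1$, the term is zero. If $t>1$, then $f(t)/c\le t$, so by Lemma 1 the term, including the factor $1/c$, is at most $R(x)$. This proves the upper bound.

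The lower bound is trivial if $p(x/\lambda)=0$. Otherwise let $0<\varepsilon<p(x/\lambda)$. Some $A$ with law in $\mathcal D$ admits an event $E\subset\{Ax>\lambda b\}$ of probability $\varepsilon$. The corresponding pair has $ax>\lambda b$, so $G(x)\ge-\ln(1-\varepsilon)f(\lambda)/c$. Now let $\varepsilon$ increase to $p(x/\lambda)$. □

**Theorem 1** *Consider a DRCCG that satisfies Assumption 1 and whose uncertainty sets are closed under averaging.*

*(a) There is a profile that is a $(\lambda,\kappa)$-equilibrium simultaneously for all $\lambda,\kappa\ge1$ with $\kappa(\lambda-1)\ge1$.*

*(b) If Assumption 3 also holds, there is a profile that is a $(\lambda,\kappa)$-equilibrium simultaneously for all $\lambda,\kappa\ge1$ with $\kappa\ln\lambda\ge1/e$.*

*Proof* Use the first pair in (1) for (a) and the second for (b). Let $R^i_k$ and $G^i_k$ be the functions associated with the row $A^i_k$. Then

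$$
S^i(\lambda,\kappa)=\Big\{x^i\in X^i\ \Big|\ \sum_kR^i_k(x^i/\lambda)\le\kappa\ln(1/\alpha_i)\Big\}.
$$

Define

$$
\widetilde S^i=\Big\{x^i\in X^i\ \Big|\ \sum_kG^i_k(x^i)\le\ln(1/\alpha_i)\Big\}.
$$

By Lemma 2 this set is compact, and

$$
S^i\subset\widetilde S^i\subset S^i(\lambda,\kappa)\qquad\text{whenever }\kappa f(\lambda)\ge c. \tag{4}
$$

A game has a Nash equilibrium if its strategy sets are nonempty, convex and compact and its payoffs are continuous and concave in the player's own strategy [2]. In case (a), this applies to the game with strategy sets $\widetilde S^i$.

In case (b), it applies in the variables $y^i=\ln x^i$, as in [14]. The sets $\ln\widetilde S^i$ are convex by Lemma 2 and Assumption 3. The payoffs are concave in $y^i$ because $e^{sy+(1-s)y'}\le se^y+(1-s)e^{y'}$ for $s\in[0,1]$, and $u_i$ is non-increasing and concave in $x^i$.

In both cases, (4) shows that a Nash equilibrium of the game with strategy sets $\widetilde S^i$ has the required properties. □

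Theorem 1 does not need Assumption 2.

## 4 Lower bounds for distributionally robust chance-constrained games

The following example explains the constant $e^{1/e}$. Take $K$ constraints $a_kx_k\le1$, where $a_k\in[0,1]$ has a small mean $q$. A load $x_k\le1$ has no risk, and a load $1<x_k\le1/q$ has worst-case risk $qx_k$. Put load $e$ on a fraction $1/e$ of the rows and load $1$ on the others. The risks then sum to $Kq$. The geometric mean of all such strategies has load $e^{1/e}$ on every row. After division by any $\lambda<e^{1/e}$, its risks still sum to more than $Kq$.

Section 4.1 turns this gap into a game. Section 4.2 shows that a covariance bound and a nonnegative support can together imitate the restriction $a_k\le1$.

### 4.1 A family of two-player games

Fix $\alpha_1,\alpha_2\in(0,1)$ and $\lambda,\kappa\ge1$, and put $L=\ln(1/\alpha_1)$. The construction has two variants, which use the functions

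$$
\text{(a)}\ \ h(x)=x-1,\qquad\qquad\text{(b)}\ \ h(x)=N(1-x^{-1/N}),
$$

where $N\ge2$ is an integer. Both are continuous and increasing, with $h(1)=0$. The second tends to $\ln x$ as $N\to\infty$. We will choose rational constants satisfying

$$
t>1,\qquad0<\theta'<\theta<1,\qquad h(\lambda)<\tau<\theta'h(t),\qquad\rho>\kappa L. \tag{5}
$$

Put $\delta=1-\kappa L/\rho\in(0,1)$.

The input of the construction is a family $\pi^1,\dots,\pi^M$ of probability vectors on $[K]$, where $\theta K$ is an integer. Put $q=\rho/K$ and $b=1+3q$. We take $K$ large enough that

$$
q\le1/2,\qquad h(\lambda b)<\tau. \tag{6}
$$

*Strategies of player 1.* Player 1 has coordinates $x_1,\dots,x_K\in[q,t]$, and a constant number of auxiliary coordinates $x_{K+1},x_{K+2},\dots$ that are fixed at $q^2$. In variant (a), put $w_k=x_k-1$. In variant (b), the player also has coordinates $v_k$ with $x_k^{-1/N}\le v_k\le1/q$ for $k\in[K]$, and we put $w_k=N(1-v_k)$. In both variants $w_k\le h(x_k)$. Define the affine functions

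$$
g_l=\sum_{k=1}^K\pi^l_kw_k-\tau,\qquad l\in[M].
$$

*Strategies of player 2.* In variant (a), player 2 chooses $r\in[1,2]^M$. In variant (b), player 2 chooses $(r,s)\in[1,2]^{2M}$ with $r_ls_l\ge2$ for all $l$.

*Payoffs.* With $g^\pm=\max\{\pm g,0\}$, let

$$
u_1=\sum_l(r_l-1)g_l,\qquad
u_2=\begin{cases}-u_1&\text{in variant (a)},\\ -\sum_l\big(g_l^+r_l+g_l^-s_l\big)&\text{in variant (b)}.\end{cases}
$$

The sets $X^i$ are convex and compact, and each payoff is continuous and affine in the player's own strategy. Thus Assumption 1 holds. In variant (b), each payoff is non-increasing in the player's own strategy, and the sets $\ln X^i$ are polytopes. Thus Assumption 3 holds there as well.

*Chance constraints.* Player 2 has one row, with $\mu=\mathbf 1$, $\Sigma$ the identity matrix and right-hand side $\lceil4m_2/(1-\alpha_2)\rceil$. Both $\mathcal D^\le(\mu,\Sigma)$ and $\mathcal D^=(\mu,\Sigma)$ contain the uniform law on $\{0,2\}^{m_2}$. For either set, Markov's inequality gives $S^2=X^2$.

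Player 1 has $K$ rows, all with right-hand side $b$. For $H\subset[K]$, let $x^1(H)$ be the strategy with $x_k=t$ for $k\in H$, $x_k=1$ for $k\in[K]\setminus H$, and $w_k=h(x_k)$ for all $k\in[K]$. We will choose the uncertainty sets so that the following hold.

- **(R1)** For each $k\in[K]$, under some law in $\mathcal D^1_k$, the coefficient of $x_k$ is at least $1$ with probability at least $q$.
- **(R2)** We have $x^1(H)\in S^1$ whenever $|H|=\theta K$.

Call the family $(\pi^l)$ *coverable* if some $H$ with $|H|=\theta K$ satisfies $\pi^l(H)\ge\theta'$ for all $l$. Call it *dense* if every $J\subset[K]$ with $|J|\ge\delta K$ contains the support of some $\pi^l$. For example, the family of all $K$ unit vectors is dense.

**Lemma 3** *Suppose that (5), (6), (R1) and (R2) hold. If the family is coverable, the game has a Nash equilibrium. If the family is dense, the game has no $(\lambda,\kappa)$-equilibrium.*

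*Proof* Let $H$ show that the family is coverable. The strategy $x^1(H)$ is feasible and gives $g_l\ge\theta'h(t)-\tau>0$ for all $l$. Hence $r=\mathbf 1$, with $s=2\cdot\mathbf 1$ in variant (b), is a best response. Against this strategy $u_1$ is identically zero, so the pair is a Nash equilibrium.

Now let the family be dense, and suppose that a $(\lambda,\kappa)$-equilibrium is given. Put $J=\{k\in[K]\mid w_k<\tau\}$. For $k\in[K]\setminus J$, we have $h(x_k)\ge\tau>h(\lambda b)$, so $x_k>\lambda b$. By (R1) and the nonnegativity of the rows, membership in $S^1(\lambda,\kappa)$ implies

$$
e^{-\kappa L}\le(1-q)^{K-|J|}\le e^{-\rho(1-|J|/K)} .
$$

Thus $|J|\ge\delta K$. Some $\pi^l$ is therefore supported in $J$, and $g_l<0$ for this $l$.

Player 2 plays a best response in $X^2$. In both variants this forces $r_l=1$ when $g_l>0$, and $r_l=2$ when $g_l<0$. Hence $u_1=-\sum_lg_l^-<0$.

On the other hand, let $H$ be a uniformly random subset of $[K]$ of size $\theta K$. At $x^1(H)$, each $g_l$ has expectation $\theta h(t)-\tau>0$. Since $r\ge\mathbf 1$, some $x^1(H)$ gives player 1 a nonnegative payoff. This deviation is feasible by (R2), a contradiction. □

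For the complexity statements we use the hardness of Label Cover [1, 17], in the regular form given by the construction in [4]. An instance consists of a bipartite graph with sides $U$ and $W$, in which all vertices of $W$ have the same positive degree, and a map $\psi_{uw}:[n_0]\to[n_0]$ for each edge. A labeling $\sigma:U\cup W\to[n_0]$ satisfies the edge $uw$ if $\psi_{uw}(\sigma(w))=\sigma(u)$. For every $\gamma>0$ there is an $n_0$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a fraction $\gamma$.

**Lemma 4** *Fix rational numbers $0<\theta'<\theta<1$, a number $\delta\in(0,1)$ and an integer $K_0$. For a suitable $\gamma>0$, a polynomial-time algorithm maps Label Cover instances of the first kind to coverable families, and those of the second kind to dense families. The vectors are rational, $K\ge K_0$, and $\theta K$ is an integer.*

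*Proof* Choose $\epsilon>0$ and an integer $d\ge2$ with $(1-1/d)(\theta-\epsilon)\ge\theta'$. Put $d_0=1+2/(\epsilon^2\delta)$, and fix $\gamma<\delta/(2dd_0^2)$ with its corresponding $n_0$. By taking disjoint copies of the instance, we may assume $|W|\ge K_0$. Write $\theta=j/j'$ with positive integers $j,j'$, put $\Omega=[j']^{n_0}$, and identify $[K]$ with $W\times\Omega$.

Call $C\subset\Omega$ *large* if its density $\beta=|C|/|\Omega|$ is at least $\delta/2$. For a large set $C$, let $\Lambda(C)$ consist of the label $1$ and all labels $a$ such that fewer than $(\theta-\epsilon)|C|$ points $\omega\in C$ have $\omega_a\le j$.

Under the uniform measure on $\Omega$, the functions $\chi_a=1_{\{\omega_a\le j\}}-\theta$ are orthogonal and have norm at most $1$. Bessel's inequality gives $\sum_a\langle1_C,\chi_a\rangle^2\le\beta$. Each $a\in\Lambda(C)\setminus\{1\}$ contributes at least $\epsilon^2\beta^2$ to this sum. Hence $1\le|\Lambda(C)|\le d_0$.

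Consider any $u\in U$, distinct neighbours $w_1,\dots,w_d$ of $u$, and large sets $C_1,\dots,C_d$ such that the sets $\psi_{uw_i}(\Lambda(C_i))$ are pairwise disjoint. For each such choice, include in the family the average of the uniform distributions on the $d$ sets $\{w_i\}\times C_i$. Include also the uniform distribution on $[K]$. Since $d$ and $|\Omega|$ are constants, this takes polynomial time.

Suppose that $\sigma$ satisfies all edges. Let $H=\{(w,\omega)\mid\omega_{\sigma(w)}\le j\}$, so that $|H|=\theta K$. In each choice above, at most one of the disjoint sets contains $\sigma(u)$. Thus $\sigma(w_i)\notin\Lambda(C_i)$ for at least $d-1$ indices $i$. The corresponding vector gives $H$ mass at least $(1-1/d)(\theta-\epsilon)\ge\theta'$. The family is therefore coverable.

Suppose next that the family is not dense. Let $J$ have size at least $\delta K$ and contain no support. Put $C_w=\{\omega\mid(w,\omega)\in J\}$, and let $W'$ be the set of $w$ for which $C_w$ is large. Then $|W'|\ge\delta|W|/2$.

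For each $u$, take a maximal collection of neighbours $w\in W'$ whose sets $\psi_{uw}(\Lambda(C_w))$ are pairwise disjoint. It has fewer than $d$ members, since otherwise $J$ would contain a support. The union $\Lambda_u$ of these sets has at most $dd_0$ elements. By maximality, it meets $\psi_{uw}(\Lambda(C_w))$ for every neighbour $w\in W'$ of $u$.

Independently label each $w\in W'$ by a uniform element of $\Lambda(C_w)$, and each $u$ with $\Lambda_u\ne\emptyset$ by a uniform element of $\Lambda_u$. Label the other vertices arbitrarily. Every edge meeting $W'$ is satisfied with probability at least $1/(dd_0^2)$. So some labeling satisfies a fraction at least $\delta/(2dd_0^2)>\gamma$ of the edges, and the instance is not of the second kind. □

### 4.2 Uncertainty set with bounded covariance and nonnegative support

**Theorem 2** *Fix $\alpha_1,\alpha_2\in(0,1)$ and $\lambda,\kappa\ge1$. Consider two-player DRCCGs that satisfy Assumptions 1 and 2 and whose uncertainty sets have the form $\mathcal D^\le(\mu,\Sigma)$, with $\mu>0$ and $\Sigma\succ0$.*

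*(a) If $\kappa(\lambda-1)<1$, some zero-sum game of this kind has no $(\lambda,\kappa)$-equilibrium.*

*(b) If $\kappa\ln\lambda<1/e$, some game of this kind satisfying Assumption 3 has no $(\lambda,\kappa)$-equilibrium.*

*In each case it is NP-hard to distinguish, within the stated class, games that have a Nash equilibrium from games that have no $(\lambda,\kappa)$-equilibrium.*

*Proof* Use the corresponding variant of Section 4.1 and the corresponding pair in (1). Since $\kappa f(\lambda)<c$, some rational $t>1$ satisfies $\kappa f(\lambda)<f(t)/t$. Taking $N$ large in variant (b), we obtain $\kappa h(\lambda)<h(t)/t$. Choose rational $\theta$ and $\rho$ with

$$
\frac{h(\lambda)}{h(t)}<\theta<\frac1{\kappa t},\qquad\kappa L<\rho<\frac L{\theta t}. \tag{7}
$$

Then $\theta'$ and $\tau$ can be chosen to satisfy (5).

Give player 1 two auxiliary coordinates, and let $m$ be the total number of coordinates of this player. Put $\nu=q^3/((t+1)m)$. For $k\in[K]$, define $\mathcal D^1_k=\mathcal D^\le(\mu_k,\Sigma_k)$ by

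$$
\mu_k=qe_k+(1-q)e_{K+1}+\nu\mathbf 1,
$$

$$
z^\top\Sigma_kz=(z_k+z_{K+2})^2+(z_{K+1}+z_{K+2})^2+\frac{q^4}3\|z\|^2 .
$$

Then $\mu_k>0$, and $\Sigma_k$ is positive definite with nonnegative entries.

To verify (R1), let $B$ be a Bernoulli variable with mean $q$, and put $A^\top=Be_k+(1-B)e_{K+1}+\nu\mathbf 1$. This vector is nonnegative, has mean $\mu_k$, and satisfies

$$
\mathrm{Var}(Az)=q(1-q)(z_k-z_{K+1})^2\le\tfrac12\big[(z_k+z_{K+2})^2+(z_{K+1}+z_{K+2})^2\big]\le z^\top\Sigma_kz .
$$

Its law is thus in $\mathcal D^1_k$, which proves (R1).

To verify (R2), let $A=(a_1,\dots,a_m)$ have any law in $\mathcal D^1_k$, and let $x=x^1(H)$. All coordinates of $x$ are at most $t$. If $k\in H$, Markov's inequality gives

$$
\mathbb P\{Ax>b\}\le\mu_k^\top x\le qt+q^2+\nu mt\le qt+2q^2 .
$$

If $k\notin H$, put

$$
Z=a_k+a_{K+1}-a_{K+2},\qquad Y=(t+1)\sum_{j\ne k,K+1}a_j .
$$

Since $x_k=1$ and $x_{K+1}\le1$, we have $Ax\le Z+Y$. Here $\mathbb E[Z]=1+\nu\le1+q$, and the covariance bound gives $\mathrm{Var}(Z)\le q^4$. Also $Y\ge0$ and $\mathbb E[Y]\le q^3$. The inequalities of Chebyshev and Markov give

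$$
\mathbb P\{Ax>b\}\le\mathbb P\{Z>1+2q\}+\mathbb P\{Y>q\}\le2q^2 .
$$

For $|H|=\theta K$, all constraints therefore hold with probability at least

$$
(1-2q^2)^K(1-qt-2q^2)^{\theta K}.
$$

As $K\to\infty$, this tends to $e^{-\rho\theta t}$, which exceeds $\alpha_1$ by (7). So there is a constant $K_0$ such that (6) and (R2) hold for $K\ge K_0$.

Lemma 3, applied to the family of unit vectors, now gives a game without a $(\lambda,\kappa)$-equilibrium. For any rational family, the game is specified by rational data computable in polynomial time. Lemmas 3 and 4 therefore give the hardness statement. □

**Corollary 1** *Fix the confidence levels of at least two players, and let $\lambda,\kappa\ge1$. Every DRCCG with uncertainty sets $\mathcal D^\le(\mu,\Sigma)$ that satisfies Assumptions 1–3 has a $(\lambda,\kappa)$-equilibrium if and only if $\lambda^\kappa\ge e^{1/e}$. Under Assumption 1 alone, the corresponding condition is $\kappa(\lambda-1)\ge1$.*

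*Proof* Combine Theorems 1 and 2, giving any further players a single feasible strategy and zero payoff. □

*Remark 1* For large $K$, the counterexample in Theorem 2(b) regains a Nash equilibrium if we discard either all the covariance bounds or all the support restrictions. Consider the strategy $x$ with $x_k=q$ and $v_k=q^{-1/N}$ for all $k\in[K]$. Its coordinates are at most $q^{-1/2}$ and $m=O(1/q)$, so $\mu_k^\top x=O(q^2)$ and $x^\top\Sigma_kx=O(q^2)$. Either Markov's or Chebyshev's inequality then bounds the total risk by $O(Kq^2)=O(1/K)$. Either inequality also gives $S^2=X^2$. The feasible sets thus remain nonempty, and Corollary 1 of [14], summarized in the first two lines of Table 1, applies.

### 4.3 Uncertainty set with known covariance and nonnegative support

The set $\mathcal D^=(\mu,\Sigma)$ need not be closed under averaging. We show that it can force a coefficient to take only the values $0$ and $1$, even under Assumption 2.

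**Lemma 5** *There are an integer $m_0$ and a finite set $\mathcal A\subset\mathbb R^{m_0}_+$ with the following property. For each $q\in(0,1/2]$, there are entrywise nonnegative $\mu$ and $\Sigma$ such that $\mathcal D^=(\mu,\Sigma)$ is nonempty and, under each of its laws, $A\in\mathcal A$ almost surely and the first component of $A$ is Bernoulli with mean $q$. The entries of $\mu$ and $\Sigma$ are fixed polynomials in $q$ with rational coefficients.*

*Proof* Write the points of $\mathbb R\times\mathbb R^8$ as $(\beta,\eta)$. Choose a rational polytope $D\subset\mathbb R^8$ that contains the ball $\{\|\zeta\|\le1/2\}$ and lies in the open ball $\{\|\zeta\|<1/\sqrt3\}$. Put

$$
\mathcal Z=\{(0,0)\}\cup\{(1,\pm e_j)\mid j\in[8]\},\qquad P=\mathrm{conv}(\mathcal Z)+\{s(1,\zeta)\mid s\ge0,\ \zeta\in D\}.
$$

The function $\Delta(\beta,\eta)=1+\beta-\sqrt{1+3\|\eta\|^2}$ vanishes on $\mathcal Z$. The square root is strictly convex in $\eta$, and the points of $\mathcal Z$ have distinct components $\eta$. Hence $\Delta>0$ on $\mathrm{conv}(\mathcal Z)\setminus\mathcal Z$. Adding $s(1,\zeta)$, with $s>0$ and $\zeta\in D$, increases $\Delta$ by at least $s(1-\sqrt3\|\zeta\|)>0$. Since $\beta\ge0$ on $P$, the quadratic polynomial

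$$
Q(\beta,\eta)=(1+\beta)^2-1-3\|\eta\|^2
$$

is nonnegative on $P$, and its zeros in $P$ are exactly the points of $\mathcal Z$.

The rational polyhedron $P$ is defined by finitely many nonconstant rational inequalities $\gamma_j\beta+a_j^\top\eta+c_j\ge0$. Its recession cone contains $(1,\zeta)$ whenever $\|\zeta\|\le1/2$. Thus $\gamma_j\ge\|a_j\|/2$, and in particular $\gamma_j>0$. After scaling and adding the valid inequality $\beta\ge0$, we can write

$$
P=\{\varphi_j\ge0,\ j\in[m_0]\},\qquad\varphi_j=\beta+a_j^\top\eta+c_j,\qquad\|a_j\|\le2,\qquad\varphi_1=\beta .
$$

We have $c_j\ge0$ because $0\in P$. The affine map $\varphi=(\varphi_j)_j$ is injective because $P$ contains no line. Let $\mathcal A=\varphi(\mathcal Z)$.

Let $\xi$ equal $(0,0)$ with probability $1-q$, and each other point of $\mathcal Z$ with probability $q/16$. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of the nonnegative vector $\varphi(\xi)$. Then $\mathcal D^=(\mu,\Sigma)$ is nonempty, and

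$$
\mu_j=q+c_j>0,\qquad\Sigma_{jj'}=q(1-q)+\frac q8\,a_j^\top a_{j'}\ge q\Big(\frac12-q\Big)\ge0 .
$$

Let $A$ have any law in $\mathcal D^=(\mu,\Sigma)$. An affine function that vanishes on the range of $\varphi$ has mean zero and variance zero when evaluated at $A$. Hence $A=\varphi(\xi')$ almost surely, where $\xi'$ is obtained from $A$ by an affine left inverse of $\varphi$. So $\xi'$ and $\xi$ have the same first two moments, and $\mathbb E[Q(\xi')]=\mathbb E[Q(\xi)]=0$. Since $A\ge0$, we have $\xi'\in P$, and therefore $\xi'\in\mathcal Z$ almost surely. Thus $A\in\mathcal A$, and its first component takes values in $\{0,1\}$ and has mean $q$. □

**Theorem 3** *For all $\alpha_1,\alpha_2\in(0,1)$ and all $\lambda,\kappa\ge1$, there is a two-player DRCCG with no $(\lambda,\kappa)$-equilibrium that satisfies Assumptions 1–3 and has uncertainty sets $\mathcal D^=(\mu,\Sigma)$, with possibly singular matrices $\Sigma$. Within this class, it is NP-hard to distinguish games that have a Nash equilibrium from games that have no $(\lambda,\kappa)$-equilibrium.*

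*Proof* Use variant (b) of Section 4.1. Choose rational numbers $\theta$, $\rho$ and $t>1$ with

$$
0<\theta<1/\kappa,\qquad\kappa L<\rho<L/\theta,\qquad\theta\ln t>\ln\lambda .
$$

For large $N$ we have $\theta h(t)>h(\lambda)$, so $\theta'$ and $\tau$ can be chosen to satisfy (5).

Give player 1 exactly $m_0-1$ auxiliary coordinates. For row $k$, use the moments of Lemma 5, assigning the first component to $x_k$ and the others to the auxiliary coordinates. Set all remaining entries of the mean and covariance matrix to zero. Under every admissible law,

$$
A^1_kx^1=Bx_k+Y,
$$

where $B$ is Bernoulli with mean $q$, and $0\le Y\le\Gamma q^2$ for a constant $\Gamma$ depending only on $\mathcal A$. This gives (R1).

For large $K$ we have $Y\le3q$. At $x^1(H)$, a constraint with $k\notin H$ then holds almost surely, and a constraint with $k\in H$ holds whenever $B=0$. For $|H|=\theta K$, the joint probability is at least $(1-q)^{\theta K}$, which tends to $e^{-\rho\theta}>\alpha_1$. Hence (6) and (R2) hold for all large $K$. Both claims follow from Lemmas 3 and 4, as in the proof of Theorem 2. □

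## 5 Cournot competition in electricity market

In the market of [14], firm $i$ sends a quantity $x^i_{kj}$, chosen from a positive compact interval, from generation node $k$ to distribution node $j$. We allow nonlinear prices and costs, so that

$$
u_i(x)=\sum_{k,j}\Big(x^i_{kj}\,P_{kj}\Big(\sum_lx^l_{kj}\Big)-c^i_{kj}(x^i_{kj})\Big).
$$

Let each price $P_{kj}$ be continuous, concave and non-increasing, and each cost $c^i_{kj}$ continuous and convex. Then Assumption 1 holds.

Suppose that the vectors of unit losses at different generation nodes are independent, have components in $[0,1]$, and have known means and covariance bounds with entries of any sign. These uncertainty sets are closed under averaging, so Theorem 1(a) applies whenever each firm has a feasible strategy.

For example, let $\alpha_i=0.99$. There is one profile from which no firm has a profitable feasible deviation, and at which each firm has all of the following worst-case guarantees on its losses.

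| Losses at all nodes stay within | With probability at least |
|---|---|
| $2\,b^i$ | $0.99$ |
| $1.25\,b^i$ | $0.99^4>0.96$ |
| $1.1\,b^i$ | $0.99^{10}>0.90$ |

The lower bounds of Section 4 concern general games. We do not claim that these guarantees are optimal for this particular market.

## 6 Conclusion

We showed that the existence theorem of [14] does not extend to the intersection of its covariance and nonnegative support uncertainty sets. With a covariance bound, the best guarantee that is uniform in the size of the game is given by $\lambda^\kappa=e^{1/e}$ under the assumptions of [14], and by $\kappa(\lambda-1)=1$ for concave games. The same guarantees hold for all uncertainty sets of nonnegative rows that are closed under averaging, so this intersection is already a worst case in that class. With exact, possibly singular, covariance matrices there is no uniform guarantee. Our lower bounds use many rows, and the best constants for a fixed number of rows remain open.
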